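\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nU}{n_{\mathcal U}}
\newcommand{\nX}{n_{\mathcal X}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\hS}{\widehat S}
\newcommand{\hC}{\widehat\Sigma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Second-Stage Sample Complexity of Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

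\begin{document}
\maketitle

\begin{abstract}
We study two-layer neural operators trained on $\nU$ pairs of functions that are observed at $\nX$ common random points. Under a source condition of order $r$ and a capacity condition of order $b$, Nguyen and M\"ucke proved that $T\le\nU^{1/(2r+b)}$ steps of gradient descent give error $O(T^{-r})$. Their analysis needs at least $T^{\max\{2r,2-2r\}}$ points. We determine the number of points that this conclusion requires, up to constants. It is $T$ for $r\le1$, $T^{1+b(2r-2)}$ for $1\le r\le 3/2$, and $T^{2r+b-2}$ for $r\ge3/2$. For $r\le1$ no estimator can use fewer, and gradient descent attains the joint minimax rate $\nU^{-r/(2r+b)}+\nX^{-r}$. For $r>1$ the best estimator needs polynomially fewer points, and we determine that number up to one logarithm.
\end{abstract}

\section{Introduction}

Neural operators learn maps between function spaces, such as solution operators of partial differential equations \citep{kovachki}. Their training data have two sizes: the number $\nU$ of pairs of functions, and the number $\nX$ of points at which each pair is evaluated. These points are called second-stage samples. The cost of a gradient step is proportional to $\nU\nX$, so it matters how small $\nX$ can be before the statistical rate deteriorates.

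{\bf Neural operators and kernels.} Under source and capacity conditions, the minimax rate of kernel regression is $\nU^{-r/(2r+b)}$ \citep{cdv,bm}. For fully observed vector-valued outputs, see \citet{meunier} on spectral methods and \citet{ln} on random features. The closest work is \citet{nm}, who obtained this rate for gradient descent (GD) on two-layer neural operators by means of the neural tangent kernel (NTK) of \citet{jacot}. They compare GD with an algorithm that sees the entire output functions, which costs an error of order $\nX^{-1/2}$. The same error appears in their later treatment \citep{nm2}. It forces $\nX$ to be at least the inverse squared accuracy.

{\bf Discretely observed functions.} Phase transitions in the number of evaluation points are familiar in functional data analysis. \citet{cy} found one for the mean of curves sampled on a common grid. Recent results cover spectral estimators of means and covariances \citep{gs} and functional linear regression \citep{yy}. These models do not include the nonlinear operators considered here.

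{\bf Noiseless regression.} In our analysis the grid behaves like the design of a noiseless regression problem. \citet{lpw} showed that such problems saturate at $r=1$ for estimators in the span of the kernel sections. This is also where our thresholds change form.

{\bf Contribution.} We keep the model, the algorithm and the distributional assumptions of \citet{nm} and prove the following.
\begin{enumerate}
\item Their main theorem holds with polynomially fewer second-stage samples throughout its range $2r+b>1$.
\item The new requirement on $\nX$ is necessary, up to a constant factor.
\item We find the corresponding threshold for arbitrary estimators. It equals that of GD for $r\le1$ and is smaller for $r>1$.
\end{enumerate}
Table \ref{tab} lists the exponents.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
Smoothness&\citet{nm}&GD: $\beta$&Best estimator: $\beta_*$\\\hline
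$r<\frac12$&$\max\{2-2r,2r+b\}$&$1$&$1$\\
$\frac12\le r\le1$&$\max\{2r,1+b\}$&$1$&$1$\\
$1<r\le\frac32$&$2r$&$1+b(2r-2)$&$1+b\frac{2r-2}{2r-1}$\\
$r>\frac32$&$2r$&$2r+b-2$&$\max\{r-\frac{1-b}2,\,2r-2\}$
\end{tabular}
\caption{Exponent of $T=\nU^{1/(2r+b)}$ in the number of second-stage samples. The second column combines the main theorem of that paper with the weight bound it presupposes (Theorem 3.5 and Corollary 3.8 of the arXiv version).}
\label{tab}
\end{table}

{\bf Organization.} Section 2 describes the model. Section 3 states the results and outlines the argument. The appendices contain the proofs.

\section{Setup}

Let $\mathcal U$ be a Banach space of functions from $\mathcal X\subseteq\R^{d_x}$ to $\R^{d_y}$, and $\mathcal V$ a separable Hilbert space of real functions on $\mathcal X$. The pairs $(u_i,v_i)$, $i\le\nU$, are i.i.d.\ with law $\mu$ and input marginal $\mu_u$. The points $x_j$, $j\le\nX$, are i.i.d.\ with law $\rho$ and independent of the pairs. Both laws are unknown, and all evaluation maps are jointly measurable. The target is $G^*(u)(x)=\E[v(x)\mid u]$. Errors are measured in $L^2=L^2(\mu_u\otimes\rho)$.

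\subsection{Two-Layer Neural Operator}

Fix an operator $A$ and a bias function $\mathsf c$, and put $J(u)(x)=(A(u)(x),u(x),\mathsf c(x))\in\R^{\tilde d}$. For an even width $M$ and neurons $\theta^k=(a_k,B_k)\in\R\times\R^{\tilde d}$, let
\[
G_\theta(u)(x)=\frac1{\sqrt M}\sum_{k=1}^Ma_k\,\sigma\big(\ip{B_k}{J(u)(x)}\big).
\]
The parameter space $\Theta$ carries the Euclidean norm.

\begin{assumption}[Activation Function]\label{a:act}
We have $|\sigma(t)|\le1+|t|$. The functions $|\sigma'|$, $|\sigma''|$ and the Lipschitz constant of $\sigma''$ are bounded by $C_\sigma$.
\end{assumption}

{\bf Gradient Descent.} Both layers are trained by
\[
\theta_{t+1}=\theta_t-\frac{\alpha}{\nU\nX}\sum_{i,j}\big(G_{\theta_t}(u_i)(x_j)-v_i(x_j)\big)\nabla_\theta G_{\theta_t}(u_i)(x_j).
\]

{\bf Initialization.} Fix $\tau>0$. For $k\le M/2$, draw the $B_k$ independently from the uniform law $\pi_0$ on the unit sphere, and set $B_{k+M/2}=B_k$ and $a_k=-a_{k+M/2}=\tau$. Then $G_{\theta_0}=0$.

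\subsection{Neural Tangent Kernel}

For $\|z\|\le1$ define $\Psi(z)\in L^2(\pi_0;\R^{1+\tilde d})$ and the kernel $K$ by
\[
\Psi(z)(B)=\big(\sigma(\ip Bz),\ \tau\sigma'(\ip Bz)z\big),\qquad K(z,z')=\ip{\Psi(z)}{\Psi(z')}.
\]
Note that $\|\Psi(z)(B)\|^2\le\kappa^2:=4+\tau^2C_\sigma^2$. Let $\cL$ be the integral operator on $L^2$ with kernel $K(J(u)(x),J(u')(x'))$. It is the operator $\cL_\infty$ of the vector-valued NTK in \citet{nm}.

\section{Main Results}

\subsection{Assumptions and Main Results}

\begin{assumption}[Data Distribution]\label{a:data}
Almost surely, $|v(x)|\le1$ and $\|J(u)(x)\|_1\le1$.
\end{assumption}
\begin{assumption}[Source Condition]\label{a:source}
$G^*=\cL^rH^*$ with $r>0$ and $\|H^*\|_{L^2}\le R$.
\end{assumption}
\begin{assumption}[Effective Dimension]\label{a:dim}
For some $b\in[0,1]$ and all $\lambda>0$, $\tr(\cL(\cL+\lambda)^{-1})\le c_b\lambda^{-b}$.
\end{assumption}

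These assumptions and Assumption \ref{a:act} are in force throughout, together with $2r+b>1$ and $0<\alpha\le\kappa^{-2}$. Unless stated otherwise, constants $c,C>0$ depend only on $r,b,R,c_b,C_\sigma,\tau,\alpha$, and may change from line to line.

For $r\le1$ put $\beta=\beta_*=1$. For $r>1$ put
\begin{equation}\label{e:beta}
s=\min\{2r-2,1\},\qquad\beta=2r-1-(1-b)s,\qquad\beta_*=\max\Big\{\frac{\beta+s}{1+s},\,2r-2\Big\}.
\end{equation}
These are the exponents of Table \ref{tab}.

{\bf Rates of convergence.} Our main theorem bounds the risk and the movement of the weights together.

\begin{theorem}\label{t:main}
Let $\delta\in(0,1)$, $\ell=\log(e/\delta)$ and $T\in\mathbb N$. Suppose that
\begin{equation}\label{e:cond}
T\le\nU^{\frac1{2r+b}},\qquad\nX\ge T^\beta,\qquad M\ge C\ell\,T^{\max\{2r,2-2r\}}\log^3(eT).
\end{equation}
\begin{enumerate}
\item[(a)] If also $\min\{\nU,\nX\}\ge CT\log(eT/\delta)$, then with probability at least $1-\delta$,
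\[
\|G_{\theta_T}-G^*\|_{L^2}\le C\sqrt\ell\;T^{-r},\qquad\max_{t\le T}\|\theta_t-\theta_0\|\le C\sqrt\ell\;T^{(\frac12-r)_+}.
\]
\item[(b)] If $b>0$ and the constants may depend on $\delta$, then \eqref{e:cond} alone implies these bounds.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:rates}
Fix $\delta$, let $b>0$, and take $M$ as in Theorem \ref{t:main}(b). With probability at least $1-\delta$ the following holds. If $\nX\ge\nU^{\beta/(2r+b)}$, then $T=\lfloor\nU^{1/(2r+b)}\rfloor$ gives error at most $C_\delta\,\nU^{-r/(2r+b)}$. If $r\le1$, then for arbitrary $\nU,\nX$ the choice $T=\lfloor\min\{\nU^{1/(2r+b)},\nX\}\rfloor$ gives
\[
\|G_{\theta_T}-G^*\|_{L^2}\le C_\delta\Big(\nU^{-\frac r{2r+b}}+\nX^{-r}\Big).
\]
\end{corollary}

For example, at $r=b=1$ the required number of points falls from $\nU^{2/3}$, up to logarithms, to $\nU^{1/3}$.

The gain needs no additional neurons. The weight bound of \citet{nm} uses width $\tilde d^2T^{2r}\log^4T$ for $r\ge\frac12$ and $\tilde d^2T^{5-8r}\log^4T$ for $r<\frac12$. Their arXiv Theorem 3.5 displays a smaller exponent for $r\in(\frac12,1]$, but it assumes the weight bound, and its restatement in \citet{nm2} uses $T^{2r}$.

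{\bf Lower bounds.} Fix $\sigma,\tau,r,b,R,c_b$. Let $\mathcal P$ be the class of all problems $(\mathcal X,A,\mathsf c,\mu,\rho)$, in any dimension, that satisfy Assumptions \ref{a:data}--\ref{a:dim}. An estimator sees the functions $u_i$, the points $x_j$ and the values $v_i(x_j)$. It may be randomized and may know $\mathcal X,A,\mathsf c$ and $\mu_u$.

\begin{theorem}[Lower Bounds]\label{t:lower}
Let $\sigma'(0)\ne0$ and $b>0$, and let $c_b$ exceed a constant depending on $\sigma$ and $\tau$. Constants may now also depend on $\sigma'(0)$. Each of the following bounds holds with probability at least $1/8$ for some problem in $\mathcal P$.
\begin{enumerate}
\item[(a)] For every estimator $\widehat G$,
$\ \|\widehat G-G^*\|_{L^2}\ge c\big(\nU^{-r/(2r+b)}+\nX^{-r+(\beta-1)/2}\big)$.
\item[(b)] If $r>1$ and $T,M$ satisfy their conditions in \eqref{e:cond} with a large enough constant, then for any $\nX$,
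\[
\|G_{\theta_T}-G^*\|_{L^2}\ge T^{-r}\Big(c\sqrt{T^\beta/\nX}-1\Big).
\]
\item[(c)] If $\nX=o(\nU^{\beta_*/(2r+b)})$, then for every $L>0$, all large $\nU$ and every estimator,
$\|\widehat G-G^*\|_{L^2}\ge L\,\nU^{-r/(2r+b)}$.
\end{enumerate}
\end{theorem}

By (a) for $r\le1$ and (b) for $r>1$, the bound $O(T^{-r})$ of Theorem \ref{t:main} fails as soon as $\nX=o(T^\beta)$. Part (a) also shows that both rates in Corollary \ref{c:rates} are minimax optimal.

{\bf Very smooth operators.} For $r>1$ and $b>0$ we have $\beta_*<\beta$. The smaller exponent is attainable.

\begin{theorem}\label{t:best}
Let $r>1$ and $\delta\in(0,1)$. If $\nU\ge C_\delta$ and $\nX\ge C_\delta\,\nU^{\beta_*/(2r+b)}\log\nU$, then the kernel estimator of Appendix \ref{s:best} has error at most $C_\delta\,\nU^{-r/(2r+b)}$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}[Scope]
Sharpness refers to the class $\mathcal P$, over which the upper bounds are uniform. In the lower bounds $\tilde d$ generally grows with the sample size, although the term $\nX^{-r}$ for $r\in[\frac12,1]$ is obtained in fixed dimension. We do not claim that the width in \eqref{e:cond} or the logarithm in Theorem \ref{t:best} is optimal.
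\end{remark}

\subsection{Outline of Proof}

The noise $v(x)-G^*(u)(x)$ is centered at each $x$. Hence $G^*$ minimizes the risk on every grid, and a comparison with fully observed outputs is unnecessary. Let $Sw=\ip{\nabla_\theta G_{\theta_0}}w$, and let $w_t$ be the GD iterates of this linear model on the observed grid. For a reference parameter $w^*$ we use
\begin{equation}\label{e:dec}
\|G_{\theta_T}-G^*\|_{L^2}\le\underbrace{\|Sw^*-G^*\|_{L^2}}_{\mathcal I}+\underbrace{\|S(w_T-w^*)\|_{L^2}}_{\mathcal{II}}+\underbrace{\|G_{\theta_T}-Sw_T\|_{L^2}}_{\mathcal{III}}.
\end{equation}

The first term does not involve the grid. The second requires the smoothness of $w^*$ to survive when the covariance is replaced by its empirical version. This produces $\beta$, through an interpolation related to the one of \citet{rr} for random features. For $r\le1$ we remove the logarithm by deleting one grid point, in the spirit of stability and leave-one-out analyses \citep{be,ly,mr}. The third term is handled by a Taylor expansion and an induction over time, following the approach of \citet{nm}.

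The lower bounds use Assouad's hypercube method \citep{tsybakov}. For $r>1$ they exploit that the source condition depends on the unknown law $\rho$. Theorem \ref{t:best} uses that the gradient of the loss at a single point $x_j$ has noise variance only $O(1/\nU)$. Penalizing each of these gradients corrects much of the error that the grid causes.

\appendix

\section{Preliminaries}

We abbreviate
\[
n=\nU,\qquad m=\nX,\qquad n_*=\min\{n,m\},\qquad\lambda=1/T,\qquad\Lambda=T^{(1/2-r)_+},
\]
and write $\cA_\lambda=\cA+\lambda$ for an operator $\cA$. Note that $T^b/n\le\lambda^{2r}$. ``With high probability'' (w.h.p.) means with probability at least $1-C\delta$. Only boundedly many such events occur, and $\delta$ is rescaled at the end. The concentration inequalities are collected in Appendix \ref{s:conc}.

Arrays on the grid carry the inner product $\ip F{F'}_\#=\frac1{nm}\sum_{i,j}F_{ij}F'_{ij}$. A column $F_{\cdot j}$ carries the inner product normalized by $1/n$. Let $\hS w$ be the restriction of $Sw$ to the grid and $\Phi_jw$ its $j$-th column. Put
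\[
\cL_M=SS^*,\qquad\Sigma=S^*S,\qquad\hC=\hS^*\hS=\frac1m\sum_j\Phi_j^*\Phi_j,\qquad\|w\|_\lambda=\|\hC_\lambda^{1/2}w\|.
\]
The feature vectors $\nabla_\theta G_{\theta_0}(u)(x)$ have norm at most $\kappa$.

The noise $\eps_{ij}=v_i(x_j)-G^*(u_i)(x_j)$ is bounded by $2$. Given all $u_i$, all $x_j$ and $\theta_0$, its rows are independent and centered. In particular,
\begin{equation}\label{e:col}
\E\|\Phi_j^*\eps_{\cdot j}\|^2\le4\kappa^2/n.
\end{equation}

Let $\psi_t(y)=(1-\alpha y)^t$ and $g_t=\alpha\sum_{l<t}\psi_l$. For $y\in[0,\kappa^2]$, $t\le T$ and $p\ge0$,
\begin{equation}\label{e:filter}
(y+\lambda)g_t(y)\le2,\qquad(y+\lambda)^p\psi_t(y)\le C_p(t+1)^{-p}.
\end{equation}
The linear iterates are $w_0=0$ and $w_{t+1}=w_t-\alpha\hS^*(\hS w_t-v)$, that is, $w_t=g_t(\hC)\hS^*v$. Define
\[
h=\cL^{-1}\one\{\cL\ge\lambda\}G^*,\qquad w^*=S^*h,\qquad Z=G^*-Sw^*,\qquad\Xi=\|Z\|_\#+\|\hC_\lambda^{-1/2}\hS^*\eps\|.
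\]
Since $v=\hS w^*+Z+\eps$ on the grid, \eqref{e:filter} gives, for $t\le T$,
\begin{equation}\label{e:basic}
\|w_t-w^*+\psi_t(\hC)w^*\|_\lambda=\|g_t(\hC)\hS^*(Z+\eps)\|_\lambda\le2\Xi.
\end{equation}

\section{Error Bounds}

In this section $T$ and $M$ satisfy their conditions in \eqref{e:cond}.

\subsection{Bounding $\mathcal I$}

\begin{proposition}\label{p:ref}
W.h.p.\ over the initialization,
\begin{equation}\label{e:init}
\tr(\Sigma\Sigma_\lambda^{-1})\le CT^b,\quad\|Z\|_{L^2}\le C\lambda^r,\quad\|w^*\|\le C\Lambda,\quad\|\Sigma_\lambda^{1/2-r}w^*\|\le C\ \text{ if }r\ge\tfrac12.
\end{equation}
On this event $\E[\Xi^2\mid\theta_0]\le C\lambda^{2r}$. If $n_*\ge CT\log(eT/\delta)$, then $\Xi\le C\sqrt\ell\,\lambda^r$ w.h.p.
\end{proposition}

\begin{proof}
The operator $\cL_M$ is the average of $M/2$ independent copies of the integral operator $\xi$ with kernel $\ip{\Psi(z)(B)}{\Psi(z')(B)}$, $B\sim\pi_0$. Here $\E\xi=\cL$ and $\tr\xi\le\kappa^2$. Lemma \ref{l:transfer} gives the trace bound and
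\[
\|w^*\|^2=\ip h{\cL_Mh}\le2\|\cL_\lambda^{1/2}h\|^2\le C\Lambda^2.
\]
For $r\ge\frac12$ we have $\|\cL_\lambda^{1-r}h\|\le C$. The same lemma with $p=r-1$ then gives
$\|\Sigma_\lambda^{1/2-r}S^*h\|\le\|\cL_{M,\lambda}^{1-r}h\|\le C$.

Write $Z=Z_0+Z_1$ with $Z_0=G^*-\cL h=\one\{\cL<\lambda\}G^*$ and $Z_1=(\cL-\cL_M)h$. Clearly $\|Z_0\|_{L^2}\le R\lambda^r$. Apply $\|\cL^{1/2}f\|_\infty\le\kappa\|f\|_{L^2}$ to $Z_0$ if $r\ge\frac12$, and to $\cL h$, together with $|G^*|\le1$, if $r<\frac12$. In both cases $\|Z_0\|_\infty\le C\lambda^{r-1/2}$. Bernstein's inequality for $Z_0^2$ yields $\|Z_0\|_\#\le C\lambda^r$ w.h.p.\ if $n_*\ge T\ell$.

Pointwise, $|\xi h|^2\le\kappa^2\ip h{\xi h}$. The right side has mean at most $C\Lambda^2$ and is bounded by $\kappa^4\|h\|^2\le C\Lambda^2T$. Apply Bernstein's inequality over the neurons, once in $L^2$ and once, given the data, in the grid norm. In either norm, w.h.p.,
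\[
\|Z_1\|\le C\Lambda\big(\sqrt{\ell/M}+\sqrt T\ell/M\big)\le C\lambda^r.
\]

Finally let $\widehat N=\tr(\hC\hC_\lambda^{-1})$. Given the design and $\theta_0$, the vector $\hC_\lambda^{-1/2}\hS^*\eps$ is an average of $n$ independent centered vectors, one per row. By Cauchy--Schwarz their norms are bounded by numbers $c_i$ with $\sum_ic_i^2=4n\widehat N$. Its squared norm therefore has conditional mean at most $4\widehat N/n$, and is at most $C\ell\widehat N/n$ w.h.p. Concavity gives $\E[\widehat N\mid\theta_0]\le\tr(\Sigma\Sigma_\lambda^{-1})$. Under the additional condition on $n_*$, Lemma \ref{l:transfer} gives $\widehat N\le CT^b$ w.h.p. Both claims on $\Xi$ follow.
\end{proof}

\subsection{Bounding $\mathcal{II}$}

\begin{proposition}\label{p:lin}
If $m\ge T^\beta$ and $n_*\ge CT\log(eT/\delta)$, then $\mathcal{II}\le C\sqrt\ell\,\lambda^r$ w.h.p.
\end{proposition}

\begin{proof}
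Fix an initialization satisfying \eqref{e:init}. By Lemma \ref{l:transfer}, $\mathcal{II}\le\sqrt2\|w_T-w^*\|_\lambda$ w.h.p. In view of \eqref{e:basic}, it remains to bound $\|\psi_T(\hC)w^*\|_\lambda$. For $r<\frac12$ this is at most $C\sqrt\lambda\|w^*\|\le C\lambda^r$. For $r\ge\frac12$, \eqref{e:filter} and Lemma \ref{l:transfer} with $p=r-\frac12$ give
\[
\|\psi_T(\hC)w^*\|_\lambda^2\le C\lambda^{2r}\|\hC_\lambda^{1/2-r}w^*\|^2\le C\lambda^{2r}\big(1+\ell\,T^\beta/n_*\big).
\]
Since $\beta\le2r+b$, we have $n_*\ge T^\beta$.
\end{proof}

The next result needs no logarithm in $m$.

\begin{proposition}\label{p:loo}
If $r\le1$, $m\ge T$ and $n\ge CT\log(eT/\delta)$, then $\mathcal{II}\le C\lambda^r/\sqrt\delta$ w.h.p.
\end{proposition}

\begin{proof}
Fix an initialization satisfying \eqref{e:init}, and write $[X]=(\E\|X\|^2)^{1/2}$.

{\bf Error on the grid.} For $t<T$ let $\bar w_t$ be the mean of $w_t,\dots,w_{T-1}$. Let $w$ be $w_T$ or one of the $\bar w_t$, and let $\psi$ be $\psi_T$ or the corresponding mean of the $\psi_l$. As $\psi_l$ decreases in $l$, we have $\psi\le g_T/(\alpha T)$. Thus
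\[
\|\psi(\hC)w^*\|_\lambda\le C\lambda\|\hC_\lambda^{-1/2}S^*h\|\le C\lambda\|h\|_\#+C\sqrt\lambda\,\|S^*h-\hS^*h\|.
\]
Here $\|h\|_{L^2}\le R\lambda^{r-1}$, and $[S^*h-\hS^*h]^2\le\kappa^2\|h\|_{L^2}^2/n_*$ by Lemma \ref{l:grid}. Averaging \eqref{e:basic} and using $n_*\ge T$, we obtain
\begin{equation}\label{e:in}
\E\|w-w^*\|_\lambda^2\le C\lambda^{2r}.
\end{equation}

{\bf Deleting one point.} Let $w_t^-$ be the iterates computed without column $1$, keeping the normalization $1/m$. Put
\[
P=I-\frac\alpha m\sum_{j\ge2}\Phi_j^*\Phi_j,\qquad q_t=\Phi_1^*(\Phi_1w_t-v_{\cdot1}),\qquad Q_t=\sum_{l=t}^{T-1}q_l.
\]
Then $w_{t+1}-w^-_{t+1}=P(w_t-w_t^-)-\frac\alpha mq_t$. Summation by parts gives
\[
w_T-w_T^-=-\frac\alpha m\Big(P^{T-1}Q_0+\sum_{t=1}^{T-1}P^{T-1-t}(I-P)Q_t\Big).
\]
We have $Q_t=(T-t)\Phi_1^*(\Phi_1\bar w_t-v_{\cdot1})$. The columns are exchangeable and $\bar w_t$ is symmetric in them, so \eqref{e:col} and \eqref{e:in} imply
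\[
[Q_t]\le\kappa(T-t)\Big(\big(\E\|\hS\bar w_t-G^*\|_\#^2\big)^{1/2}+2n^{-1/2}\Big)\le C(T-t)\lambda^r.
\]
Since $0\preceq P\preceq I$, we have $\|P^{T-1-t}(I-P)\|\le1/(T-t)$. Therefore $[w_T-w_T^-]\le C\lambda^rT/m\le C\lambda^r$.

{\bf Error off the grid.} Let $\widetilde\Sigma=\E[\Phi_1^*\Phi_1\mid u_1,\dots,u_n]$. Given the pairs $(u_i,v_i)$, the vector $w_T^-$ is independent of $x_1$. Hence $[\widetilde\Sigma^{1/2}(w_T^--w^*)]=[\Phi_1(w_T^--w^*)]$, and
\[
[\widetilde\Sigma^{1/2}(w_T-w^*)]\le[\Phi_1(w_T-w^*)]+2\kappa[w_T-w_T^-]\le C\lambda^r
\]
by exchangeability and \eqref{e:in}. By \eqref{e:in} again, the same bound holds with $\widetilde\Sigma_\lambda$ in place of $\widetilde\Sigma$. The operator $\widetilde\Sigma$ is an average of $n$ independent terms with mean $\Sigma$, so $\Sigma\preceq2\widetilde\Sigma_\lambda$ w.h.p.\ by Lemma \ref{l:transfer}. Markov's inequality concludes the proof.
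\end{proof}

\subsection{Bounding $\mathcal{III}$}

\begin{proposition}\label{p:three}
Under the conditions of Theorem \ref{t:main}(a), w.h.p.\ $\mathcal{III}\le C\sqrt\ell\,\lambda^r$ and $\max_{t\le T}\|\theta_t-\theta_0\|\le C\sqrt\ell\,\Lambda$. If we only assume $m\ge T$, and the constant in the width condition is large enough depending on $\delta$, then w.h.p.\ $\mathcal{III}\le\lambda^r$ and $\max_{t\le T}\|\theta_t-\theta_0\|\le C_\delta\Lambda$.
\end{proposition}

\begin{proof}
We apply Proposition \ref{p:weights}. By Proposition \ref{p:ref} and Lemma \ref{l:sup}, we may take $\Gamma=C\sqrt\ell\,\Lambda$ in the first case. In the second, Markov's inequality allows $\Gamma=C_\delta\Lambda$. The width suffices because $\Lambda^2T\le\Lambda^4T^{2r}=T^{\max\{2r,2-2r\}}$.

In the first case $\Sigma\preceq2\hC_\lambda$ w.h.p., so $\mathcal{III}\le C\Gamma^2\log(eT)/\sqrt M\le C\sqrt\ell\,\lambda^r$.

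In the second case, Lemma \ref{l:transfer} at level $\lambda'=C\lambda\log(eT/\delta)$ gives $\Sigma\preceq C\log(eT/\delta)\hC_\lambda$ w.h.p. If $\lambda'>1$, this inequality is trivial. Hence $\mathcal{III}\le C_\delta\Lambda^2\log^{3/2}(eT)/\sqrt M\le\lambda^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Part (a) follows from \eqref{e:dec} and Propositions \ref{p:ref}, \ref{p:lin} and \ref{p:three}. For (b), terms $\mathcal I$, $\mathcal{III}$ and the weights are covered by Propositions \ref{p:ref} and \ref{p:three}. If $T\ge T_0(\delta)$, then $n\ge T^{2r+b}\ge CT\log(eT/\delta)$. For $r\le1$ we can thus use Proposition \ref{p:loo}. For $r>1$ and $b>0$ we have $\beta>1$, so Proposition \ref{p:lin} applies for $T_0$ large. If $T<T_0$, Proposition \ref{p:weights} gives $|G_{\theta_T}|\le C_\delta$, which suffices.
\end{proof}

\section{Bounds on the Weights}

For a neuron $\vartheta=(a,B)$ let $f(\vartheta,z)=a\sigma(\ip Bz)$, and let $\mathcal B=\{|a|\le\tau+1,\ \|B\|\le2\}$. On $\mathcal B$, the first two $\vartheta$-derivatives of $f$ are bounded by $C$ for $\|z\|\le1$. With $z_{ij}=J(u_i)(x_j)$, and the operator norm for Hessians, define
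\[
\Omega=\max_{l=1,2}\ \sup_{\vartheta\in\mathcal B}\Big\|\frac1{nm}\sum_{i,j}\eps_{ij}\nabla^l_\vartheta f(\vartheta,z_{ij})\Big\|.
\]

\begin{proposition}\label{p:weights}
Suppose $\Gamma\ge C(1+\|w^*\|+\sqrt T(\Xi+\Omega))$ and $M\ge C\Gamma^2T\log^2(eT)$. Let $d_t=\theta_t-\theta_0-w_t$ and $\mathcal R_t=G_{\theta_t}-S(\theta_t-\theta_0)$. Then for all $t\le T$,
\[
\|\theta_t-\theta_0\|\le2\Gamma,\qquad\|\mathcal R_t\|_\infty\le\frac{C\Gamma^2}{\sqrt M},\qquad\|d_t\|_\lambda\le\frac{C\Gamma^2\log(eT)}{\sqrt M}.
\]
\end{proposition}

\begin{proof}
By \eqref{e:filter} and \eqref{e:basic}, $\|w_t\|\le\Gamma$ and $\|\hS w_t-G^*\|_\#\le\Gamma/\sqrt{t+1}$ for $t\le T$. We show by induction that all neurons of $\theta_t$ lie in $\mathcal B$ and that $\|d_t\|_\lambda\le\Gamma/\sqrt T$. Both hold at $t=0$.

At any time $l$ at which they hold, $\|d_l\|\le\Gamma$ and $\|\theta_l-\theta_0\|\le2\Gamma$. Between $\theta_0$ and $\theta_l$ the Hessian of $G_\theta$ is block diagonal with norm at most $C/\sqrt M$. So $\|\mathcal R_l\|_\infty\le C\Gamma^2/\sqrt M\le\Gamma/\sqrt T$. For $l<T$ it follows that
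\[
e_l:=\|G_{\theta_l}-G^*\|_\#+\Omega\le4\Gamma/\sqrt{l+1}.
\]

Assume the two claims up to time $t<T$. Splitting $G_{\theta_l}-v=(G_{\theta_l}-G^*)-\eps$ shows that a neuron moves by at most $Ce_l/\sqrt M$ in step $l$. Its total movement is at most $C\Gamma\sqrt{T/M}\le1$, so it lies in $\mathcal B$ at time $t+1$.

Let $\zeta_l=\ip{G_{\theta_l}-v}{\nabla G_{\theta_l}-\nabla G_{\theta_0}}_\#\in\Theta$. Write the gradient difference as an integral of the Hessian and use the same splitting. The $k$-th block of $\zeta_l$ then has norm at most $Ce_l\|\theta_l^k-\theta_0^k\|/\sqrt M$. Hence $\|\zeta_l\|\le C\Gamma^2/\sqrt{M(l+1)}$. Subtracting the two recursions gives
\[
d_{l+1}=(I-\alpha\hC)d_l-\alpha(\hS^*\mathcal R_l+\zeta_l).
\]
By \eqref{e:filter},
\[
\|d_{t+1}\|_\lambda\le\frac{C\Gamma^2}{\sqrt M}\sum_{l=0}^t\Big(\frac1{t-l+1}+\frac1{\sqrt{(t-l+1)(l+1)}}\Big)\le\frac{C\Gamma^2\log(eT)}{\sqrt M}\le\frac\Gamma{\sqrt T}.
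\]
This closes the induction and proves all three bounds.
\end{proof}

\section{An Estimator for Very Smooth Operators}\label{s:best}

In this section $r>1$, $T=\nU^{1/(2r+b)}$, and constants may depend on $\delta$. We define $S,\Sigma,\hS,\Phi_j$ with the feature vector $\Psi(J(u)(x))$, so that $SS^*=\cL$. By the polar decomposition, $G^*=Sw^*$, where now $w^*=\Sigma^{r-1/2}h_0$ with $\|h_0\|\le R$.

Divide the rows, and likewise the columns, into three groups of equal size, discarding at most two of each. The three diagonal subgrids are independent. We still write $n,m$ for their sizes, which only affects constants. Put $\gamma=\min\{T^b,T^{\beta_*-1}\}\ge1$. Since $\beta-sb=\max\{1,2r-2\}$, definition \eqref{e:beta} gives
\begin{equation}\label{e:gamma}
\gamma T\le T^{\beta_*},\qquad T^\beta\gamma^{-s}\le T^{\beta_*}.
\end{equation}
The estimator has three steps.
\begin{enumerate}
\item On the first subgrid, let $V$ be the span of the eigenvectors of $\hC^{(1)}$ with eigenvalue at least $\lambda$.
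\item On the second, let $\widetilde w$ minimize
\[
\|\hS w-v\|_\#^2+\frac\gamma m\sum_j\|\Phi_j^*(\Phi_jw-v_{\cdot j})\|^2+\lambda\|w\|^2.
\]
Its quadratic part is $H=\hC^{(2)}_\lambda+\frac\gamma m\sum_j\hat\xi_j^2$, where $\hat\xi_j=\Phi_j^*\Phi_j$.
\item On the third, let $\widehat w$ be a least-squares fit over $\widetilde w+H^{-1}V$. Return $S\widehat w$.
\end{enumerate}
A penalty on squared batch gradients, as in step 2, also arises as the implicit regularizer of stochastic gradient descent \citep{smith}.

\begin{proof}[Proof of Theorem \ref{t:best}]
{\bf Operator comparisons.} Let $C_1=8(1+\kappa^2)$ and $\lambda'=\lambda/(8C_1\gamma)$. By \eqref{e:gamma}, Lemma \ref{l:transfer} applies at level $\lambda'$. So w.h.p.\ each $\hC^{(l)}+y$ is within a factor $2$ of $\Sigma+y$ for all $y\ge\lambda'$. The effective dimensions of the $\hC^{(l)}$ at level $\lambda$ are at most $CT^b$, and so is $\dim V$. In particular $\Sigma_\lambda\preceq2H$ and $\|\lambda SH^{-1}\|^2\le2\lambda$.

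Let $\xi_x=\E_u[\Psi(J(u)(x))^{\otimes2}]$ and $D=\int\xi_x^2\,d\rho(x)$. On the second subgrid, Lemma \ref{l:transfer} gives $D\preceq\frac2m\sum_j\xi_{x_j}^2+2\lambda/\gamma$ w.h.p. Moreover,
\[
\xi_{x_j}^2\preceq2\hat\xi_j^2+2\|\xi_{x_j}-\hat\xi_j\|^2,\qquad\E\|\xi_{x_j}-\hat\xi_j\|^2\le\kappa^4/n\le C\lambda/\gamma.
\]
Hence $\gamma D\preceq CH$ w.h.p., and
\begin{equation}\label{e:trace}
\tr(\Sigma H^{-1}DH^{-1})\le C\gamma^{-1}\tr(\Sigma H^{-1})\le CT^b/\gamma.
\end{equation}

{\bf Decomposing the target.} Let $y=\Sigma_\lambda^{-1}w^*$, $\eta=(\hC^{(1)}-\Sigma)y$ and $\zeta=\one\{\hC^{(1)}<\lambda\}\hC^{(1)}_\lambda y$. Then $w^*=w_V+\zeta-\eta$ with $w_V\in V$. Lemma \ref{l:transfer} with $p=r-\frac32$ gives $\|\zeta\|\le C\lambda^{r-1/2}$, because $n_*\ge cT^{2r-2}$.

The vector $w^\circ=\widetilde w+\lambda H^{-1}w_V$ is feasible in step 3. The normal equations of step 2 give
\[
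w^\circ-w^*=H^{-1}\Big(\hS^*\eps+\frac\gamma m\sum_j\hat\xi_j\Phi_j^*\eps_{\cdot j}\Big)-\lambda H^{-1}\zeta+\lambda H^{-1}\eta.
\]
We bound the squared norms of the images of these three terms under $S$. By Cauchy--Schwarz, the first contributes at most
\[
C\|(\hC^{(2)}_\lambda)^{-1/2}\hS^*\eps\|^2+\frac{C\gamma}m\sum_j\|\Phi_j^*\eps_{\cdot j}\|^2\le\frac{C(T^b+\gamma)}n\le C\lambda^{2r}
\]
w.h.p., by \eqref{e:col} and the noise bound in the proof of Proposition \ref{p:ref}. The second contributes at most $2\lambda\|\zeta\|^2\le C\lambda^{2r}$.

For the third, let $\bar\Sigma=\frac1m\sum_j\xi_{x_j}$ over the first subgrid. Split $y=y'+y''$ as in \eqref{e:split}, at level $\varsigma=T^{b-1}/\gamma$. Then
\[
\E\|(\hC^{(1)}-\bar\Sigma)y\|^2\le C/n,\qquad\E\|(\bar\Sigma-\Sigma)y'\|^2\le C\varsigma^s/m.
\]
Since $\ip e{\xi_xy''}^2\le\|y''\|^2\ip e{\xi_x^2e}$, the centered vector $(\bar\Sigma-\Sigma)y''$ has covariance at most $C\varsigma^{s-1}D/m$. It is independent of $H$. By \eqref{e:trace}, Markov's inequality and \eqref{e:gamma}, w.h.p.,
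\[
\|\lambda SH^{-1}\eta\|^2\le C\Big(\frac\lambda n+\frac{\lambda\varsigma^s}m+\frac{\lambda^2\varsigma^{s-1}T^b}{\gamma m}\Big)\le C\lambda^{2r}\Big(1+\frac{T^\beta\gamma^{-s}}m\Big)\le C\lambda^{2r}.
\]
Thus $\|S(w^\circ-w^*)\|\le C\lambda^r$.

{\bf The final fit.} On the third subgrid, $\hS(\widehat w-w^\circ)$ is the projection of $\hS(w^*-w^\circ)+\eps$ onto $\hS H^{-1}V$. The noise has conditional variance at most $4/n$ along each unit vector, and $w^\circ$ is independent of this subgrid. Markov's inequality gives, w.h.p.,
\[
\|\hS(\widehat w-w^\circ)\|_\#^2\le C(\lambda^{2r}+\dim V/n)\le C\lambda^{2r}.
\]
It remains to compare norms on $H^{-1}V$. Let $e=H^{-1}w$ with $w\in V$. Since $H\preceq4(1+\kappa^2)\gamma\hC^{(1)}_\lambda$,
\[
\ip w{(\hC^{(1)})^{-1}w}\le C_1\gamma\ip w{H^{-1}w}=C_1\gamma\ip e{He}.
\]
Cauchy--Schwarz in $\ip e{He}=\ip ew$ now gives $\lambda\|e\|^2\le\ip e{He}\le C_1\gamma\ip e{\hC^{(1)}e}$. Therefore
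\[
\ip e{\hC^{(1)}_{\lambda'}e}\le4\ip e{\hC^{(3)}e}+4\lambda'\|e\|^2\le4\ip e{\hC^{(3)}e}+\tfrac12\ip e{\hC^{(1)}e}.
\]
It follows that $\|Se\|^2\le16\ip e{\hC^{(3)}e}$. Taking $e=\widehat w-w^\circ$ completes the proof.
\end{proof}

\section{Lower Bounds}

\subsection{A Family of Problems}

Take $A=0$ and $\mathsf c=0$, and identify $J(u)(x)$ with $u(x)$. Let $e_0,\dots,e_N$ be coordinate vectors and $\varrho\in(0,\frac14]$. The inputs take values in
\[
\mathcal Z=\big\{y+\iota\varrho e_k:\ y\in\{0,e_0/2\},\ \iota\in\{0,\pm1\},\ 1\le k\le N\big\}.
\]
Put $z_k^\pm=e_0/2\pm\varrho e_k$, $\chi_k(z)=\ip z{e_k}/\varrho$ and $\mathcal Z_0=\{z\in\mathcal Z:\ip z{e_0}=\frac12\}$. We call $\{\chi_k\ne0\}$ block $k$. The reflection $R_k$ of coordinate $k$ preserves $K$ and fixes all points outside block $k$.

Differentiating $\Psi$ and using $\E\ip By^2=\|y\|^2/\tilde d$ gives
\[
\big\|\Psi(z)-\Psi(z')-(0,\tau\sigma'(0)(z-z'))\big\|\le C\tilde d^{-1/2}\|z-z'\|,\qquad\Psi(0)=(\sigma(0),0).
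\]
We take $\tilde d$ larger than a suitable constant. Then $K\ge c$ on $\mathcal Z_0\times\mathcal Z_0$, and for $\chi_k(z)=\chi_k(z')=1$,
\[
K^-(z,z'):=K(z,z')-K(z,R_kz')=\tfrac12\ip{\Psi(z)-\Psi(R_kz)}{\Psi(z')-\Psi(R_kz')}\asymp\varrho^2.
\]

Let $\nu$ be a law on $\mathcal Z$ that is invariant under permutations of $e_1,\dots,e_N$ and satisfies $\nu(\varrho e_k)=\nu(-\varrho e_k)$. Its parameters are
\[
p=\nu(\text{block }k),\qquad\Delta=\nu(z_k^+)-\nu(z_k^-)\ge0,\qquad q=\nu(\mathcal Z_0).
\]
If $u(x)$ has law $\nu$, then $\cL$ acts on functions of $u(x)$ as the integral operator of $K$ on $L^2(\nu)$, and vanishes on their orthogonal complement. For $\chi_k(z)=1$,
\begin{equation}\label{e:gap}
\cL h(z)-\cL h(R_kz)=\sum_{z':\chi_k(z')=1}K^-(z,z')\big(\nu(z')h(z')-\nu(R_kz')h(R_kz')\big).
\end{equation}
We call $F$ a \emph{target with gap $a$} if it is permutation invariant, satisfies Assumption \ref{a:source} and $|F|\le\frac12$, and obeys $a\le F(z)-F(R_kz)\le Ca$ whenever $\chi_k(z)=1$ and $\nu(z)>0$. If $\nu(\varrho e_k)=0$, we scale $F$ down so that this difference equals $a$.

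\begin{lemma}\label{l:target}
If $N(p\varrho^2)^b\le1$, then Assumption \ref{a:dim} holds. A target with gap $a$ exists in each of the following cases.
\begin{enumerate}
\item[(i)] $\Delta=\nu(\varrho e_k)=0$, $a\le1$ and $Npa^2\le c(p\varrho^2)^{2r}$.
\item[(ii)] $r>1$ and $a\le c\varrho^2\Delta\,q^{(s-1)/2}$, where $q=1$ is required if $r>\frac32$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Psi(z)=\Psi(\bar z)+(\Psi(z)-\Psi(\bar z))$ with $\bar z=\ip z{e_0}e_0$. Then $\E\,\Psi(z)^{\otimes2}$ is dominated by the sum of two operators, one of rank at most $2$ and trace at most $C$, the other of rank at most $4N$ and trace at most $CNp\varrho^2$. The effective dimension is monotone, subadditive, and at most $\mathrm{rank}^{1-b}(\mathrm{trace}/\lambda)^b$. It is therefore at most $C(1+N(p\varrho^2)^b)\lambda^{-b}$.

In case (i), the $\chi_k$ are orthogonal eigenfunctions with squared norm $p$ and eigenvalue of order $p\varrho^2$. Take $F=\frac a2\sum_k\chi_k$.

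In case (ii) with $r\le\frac32$, let
\[
h(z)=\frac{\ip{\Psi(z)}{(0,e_0)}}{\tau\sigma'(0)}=\ip z{e_0}\,\frac{\E\sigma'(\ip Bz)}{\sigma'(0)}.
\]
This function is invariant under each $R_k$, is of order one on $\mathcal Z_0$, and vanishes elsewhere. We have $\|\cL^{-1/2}h\|\le C$ and $\|h\|^2\le Cq$. H\"older's inequality gives $\|\cL^{-s/2}h\|\le Cq^{(1-s)/2}$. As $r=1+s/2$, the function $F=c'q^{(s-1)/2}\cL h$ satisfies $\|\cL^{-r}F\|\le Cc'$. By \eqref{e:gap}, its gap is of order $c'\varrho^2\Delta q^{(s-1)/2}$.

For $r>\frac32$, let $h_l=\cL^l1$. Then $h_l\ge c^l$ on $\mathcal Z_0$. By \eqref{e:gap} and induction, $h_l(z_k^+)-h_l(z_k^-)$ is nonnegative, and is at least $c^l\varrho^2\Delta$ for $l\ge1$. Take $F=c'h_{\lceil r\rceil}$, for which again $\|\cL^{-r}F\|\le Cc'$.

In both subcases $\|F\|_\infty\le Cc'$. Choose $c'$ small, and scale down further to obtain the gap $a$.
\end{proof}

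For $\omega\in\{\pm1\}^N$, obtain $\nu_\omega$ and $F_\omega$ by reflecting the coordinates with $\omega_k=-1$. This preserves the assumptions. Two sign vectors are \emph{neighbors} if they differ in exactly one coordinate $k$. Their targets agree outside block $k$.

In each design below, $\mu_u$ is fixed, $u(x)$ has law $\nu_\omega$ under $\mu_u\otimes\rho_\omega$, and $G^*(u)(x)=F_\omega(u(x))$. For neighbors, the minimum of the two measures $\mu_u\otimes\rho_\omega$ gives block $k$ mass at least $p/2$.

\begin{lemma}\label{l:test}
Suppose that for all neighbors the two outputs $\widehat G,\widehat G'$ of an estimator can be coupled so that $\|\widehat G-\widehat G'\|_\infty\le a/2$ with probability at least $\frac12$. Then for some $\omega$, $\|\widehat G-G^*\|_{L^2}^2\ge Npa^2/256$ with probability at least $\frac17$. The hypothesis holds for every estimator if neighboring data laws are within total variation $\frac12$.
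\end{lemma}

\begin{proof}
Call a block bad if it contributes at least $pa^2/32$ to the squared error. On the coupling event the two error functions differ by at least $a/2$ on block $k$. Their squares then sum to at least $a^2/8$, so the block is bad in one of the two runs. Averaging over $\omega$ gives an $\omega$ with at least $N/4$ bad blocks in expectation. As there are only $N$ blocks, at least $N/8$ are bad with probability at least $\frac17$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

Let $z_\circ=0$ if $r\le\frac32$ and $z_\circ=e_0/2$ otherwise. We pass from Kullback--Leibler (KL) divergence to total variation by Pinsker's inequality.

{\bf Design 1: the location selects the block.} Let $\mathcal X=\mathcal Z$, $u(x)=x$, $\rho_\omega=\nu_\omega$ and $v=F_\omega$. Take $\varrho=\frac14$ and $\nu(z_k^\pm)=(p\pm\Delta)/2$, with the remaining mass at $z_\circ$.

For $r\le1$ choose
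\[
\Delta=0,\qquad p=\frac1{2m},\qquad N=\max\{1,\lfloor m^{1-2r}\rfloor\}\le m^b,\qquad a^2=\frac{c\,m^{1-2r}}N.
\]
Lemma \ref{l:target}(i) applies. The grid misses block $k$ with probability at least $\frac12$, and then neighboring data coincide. Lemma \ref{l:test} gives squared error at least $cm^{-2r}$.

For $r>1$ and $1\le t\le m$, choose $N=\lfloor t^b\rfloor$, $p=1/(8t)$ and $\Delta=cp\sqrt{t/m}$. Then $q^{s-1}=(Np)^{s-1}$, and Lemma \ref{l:target}(ii) gives a target with
\begin{equation}\label{e:d1}
Npa^2\asymp(Np)^s\Delta^2\asymp t^{\beta-2r}/m.
\end{equation}
Neighboring grids have KL divergence at most $Cm\Delta^2/p\le Cc^2$. For small $c$ they can be coupled to coincide with probability at least $\frac34$.

With $t=m$, block $k$ is missed with probability at least $\frac78$. So every estimator has squared error at least $cm^{\beta-2r-1}$ for some $\omega$. This completes the second term in (a). It also proves (b) when $m\le T$, since $\beta\le2r$.

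Now let $m>T$ and $t=T$, and run the linear iteration for two neighbors from the same initialization. By Markov's inequality, with probability at least $\frac12$ the grids coincide and block $k$ has empirical mass at most $4p$. The labels then differ only on this block, by $a$. Since $\|g_T(\hC)\|\le\alpha T$, the two functions $Sw_T$ differ pointwise by at most
\[
\kappa^2\alpha T\cdot4pa\le a/2.
\]
By Lemma \ref{l:test} and \eqref{e:d1}, for some $\omega$ we have $\|Sw_T-G^*\|_{L^2}\ge cT^{-r}\sqrt{T^\beta/m}$ with probability at least $\frac17$. By Proposition \ref{p:three}, $\mathcal{III}\le T^{-r}$ except with probability $\frac1{56}$. This proves (b).

{\bf Adding noise.} On block $k$ we can write $F_\omega=\frac12(F+F\circ R_k)+\omega_ko\,\chi_k$, where $o\asymp a$. To \emph{randomize} a label means to replace $\omega_ko$ by a variable in $\{\pm\frac12\}$ with this mean. This preserves $G^*$ and $|v|\le1$. For small $a$, the two possible laws of this variable have KL divergence at most $Ca^2$.

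{\bf Design 2: the input selects the block.} For $t\ge1$ let $N=\lfloor t^b\rfloor$ and $\varrho^2=N/(16t)$. Let $\mathcal X=\{\pm1\}^N$, where under $\rho_\omega$ the coordinates are independent with means $\omega_k\eta$, $0\le\eta\le\frac12$. The input is $u(x)=e_0/2+\varrho x_ke_k$ with $k$ uniform. The output is randomized with one variable shared by all $x$. Here $p=1/N$, $\Delta=p\eta$ and $q=1$. Neighboring data laws have KL divergence at most $C(m\eta^2+na^2/N)$.

Taking $\eta=0$, $t=n^{1/(2r+b)}$ and $a=ct^{-r}$ in Lemma \ref{l:target}(i) gives the first term in (a). For $r>1$, taking $\eta=c/\sqrt m$ in Lemma \ref{l:target}(ii) gives squared error at least
\begin{equation}\label{e:d2}
c\min\{t^b/n,\ t^{-2}/m\}.
\end{equation}

{\bf Design 3: rare locations.} Let $r>1$, $1\le t\le m$, $N=\lfloor t^b\rfloor$ and $\varrho=\frac14$. On $\mathcal X=\{0,\pm1,\dots,\pm N\}$, let $\rho_\omega$ give mass $1/(4m)$ to each point $\omega_kk$ and the rest to $0$. Every input satisfies $u(\pm k)=z_k^\pm$. The value $u(0)$ equals each of $z_\circ\pm\varrho e_k$ with probability $1/(4t)$, and equals $z_\circ$ otherwise. Only $v(0)$ is randomized, when $u(0)$ lies in a block.

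Here $\frac3{8t}\le p\le\frac3{4t}$, $\Delta=1/(4m)$ and $q^{s-1}\asymp(N/m)^{s-1}$. Neighboring grids can be coupled to coincide and avoid $\pm k$ with probability at least $\frac34$. Given such a grid, the data have KL divergence at most $Cna^2/t$. We may therefore take $a^2=c\min\{t/n,\ m^{-2}(N/m)^{s-1}\}$. Lemmas \ref{l:target}(ii) and \ref{l:test} give squared error at least
\begin{equation}\label{e:d3}
c\min\{t^b/n,\ t^{bs-1}m^{-1-s}\}.
\end{equation}

{\bf Proof of (c).} For $r\le1$ the claim follows from (a). Let $r>1$, $T=n^{1/(2r+b)}$ and $t=L'T$ for a large constant $L'$. Additional points can be ignored by an estimator, and $\beta_*>1$. We may thus assume $m\ge t$ while keeping $m=o(T^{\beta_*})$. After multiplication by $T^{2r}$, the first entry of each minimum equals $L'^b$. Up to factors depending on $L'$, the second entries of \eqref{e:d2} and \eqref{e:d3} become
\[
T^{2r-2}/m\qquad\text{and}\qquad\big(T^{(\beta+s)/(1+s)}/m\big)^{1+s}.
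\]
By \eqref{e:beta}, one of these tends to infinity. Choosing $L'$ with $cL'^b\ge L^2$ proves (c).\qed

\section{Operator Bounds and Concentration Inequalities}\label{s:conc}

We use the following known inequalities for independent centered variables $W_1,\dots,W_k$ with average $\overline W$. Each holds with probability at least $1-\delta$ and an absolute constant.
\begin{itemize}
\item In a separable Hilbert space \citep{pinelis}: if $\|W_i\|\le c_i$, then $\|\sum_iW_i\|^2\le C\ell\sum_ic_i^2$. If $\|W_i\|\le U$ and $\E\|W_i\|^2\le V$, then $\|\overline W\|\le C(\sqrt{V\ell/k}+U\ell/k)$ (Bernstein).
\item For self-adjoint Hilbert--Schmidt operators \citep{tropp,minsker}: if $\|W_i\|\le U$ and $\E W_i^2\preceq V$ with $V$ of trace class, then $\|\overline W\|\le C(\sqrt{\|V\|y/k}+Uy/k)$, where $y=\ell+\log(\tr V/\|V\|)$ (operator Bernstein).
\end{itemize}

\begin{lemma}\label{l:grid}
Both Bernstein inequalities, and the Hilbert space bound $\E\|\overline W\|^2\le\E\|W\|^2/k$, hold with $k=n_*$ for centered grid averages $\overline W=\frac1{nm}\sum_{i,j}W(u_i,x_j)$.
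\end{lemma}

\begin{proof}
We use the representation of \citet{hoeffding}. The grid average is the mean, over all pairs of permutations $\pi,\pi'$, of $n_*^{-1}\sum_{i\le n_*}W(u_{\pi(i)},x_{\pi'(i)})$. Each of these is an average of $n_*$ independent terms. Moment bounds thus pass to $\overline W$ by Minkowski's inequality. Integrating either Bernstein inequality bounds the $L^\ell$ norm by a constant times its right side. Markov's inequality for the $\ell$-th power then recovers the tail bound.
\end{proof}

\begin{lemma}\label{l:transfer}
Let $\xi$ be a random positive operator with $\tr\xi\le\kappa^4$ and mean $\cA$. Let $\hA$ be an average of $k$ independent copies, or a grid average with $n_*=k$. Let $\lambda\in(0,1]$ and $k\ge C\lambda^{-1}\log(e/(\lambda\delta))$. Then w.h.p.\ $\frac12\cA_\lambda\preceq\hA_\lambda\preceq2\cA_\lambda$.

If also $\tr(\cA\cA_\lambda^{-1})\le C\lambda^{-b}$, then w.h.p.\ $\tr(\hA\hA_\lambda^{-1})\le C\lambda^{-b}$, and for a fixed unit vector $h$,
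\[
\|\hA_\lambda^{-p}\cA_\lambda^ph\|^2\le
\begin{cases}
2,&|p|\le\frac12,\\
C_p\big(1+\frac\ell k\,\lambda^{-2p+(1-b)\min\{2p-1,1\}}\big),&p>\frac12.
\end{cases}
\]
\end{lemma}

\begin{proof}
Apply operator Bernstein to $\cA_\lambda^{-1/2}(\xi-\cA)\cA_\lambda^{-1/2}$, with $U=\kappa^4/\lambda$ and $V=U(\cA\cA_\lambda^{-1}+\Pi)$ for a rank-one projection $\Pi$. Then $U\le\|V\|\le2U$ and $\tr V\le U(U+1)$. The average has norm at most $\frac12$ w.h.p., which is the first claim. Next, $\tr(\hA\hA_\lambda^{-1})\le2\tr(\hA\cA_\lambda^{-1})\le C(\lambda^{-b}+U\ell/k)$ by scalar Bernstein. The case $|p|\le\frac12$ follows from the L\"owner--Heinz inequality.

Let $p>\frac12$, and choose the integer $L\ge1$ with $p-L\in(-\frac12,\frac12]$. Telescoping gives
\[
\hA_\lambda^{-p}\cA_\lambda^p=\hA_\lambda^{L-p}\cA_\lambda^{p-L}-\sum_{a\in\{p,\,p-1,\dots,\,p-L+1\}}\hA_\lambda^{-a}(\hA-\cA)\cA_\lambda^{a-1}.
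\]
The first operator on the right has norm at most $\sqrt2$. Fix an index $a$, so $a>\frac12$, and in this proof put $s=\min\{2a-1,1\}$. The vector $y=\cA_\lambda^{a-1}h$ satisfies $\|\cA_\lambda^{(1-s)/2}y\|\le C$. For any $\varsigma>0$, its parts $y'=\one\{\cA_\lambda\le\varsigma\}y$ and $y''=y-y'$ therefore obey
\begin{equation}\label{e:split}
\|\cA^{1/2}y'\|^2\le C\varsigma^s,\qquad\|y''\|^2\le C\varsigma^{s-1}.
\end{equation}
For every vector $e$ we have $\|\cA_\lambda^{-1/2}\xi e\|^2\le\tr(\cA_\lambda^{-1}\xi)\ip e{\xi e}$. For $e=y'$ bound the first factor by $C/\lambda$, and for $e=y''$ bound the second by $C\|y''\|^2$. With $\varsigma=\lambda^{1-b}$, the vector $W=\cA_\lambda^{-1/2}\xi y$ satisfies
\[
\E\|W\|^2\le C(\lambda^{-1}\varsigma^s+\lambda^{-b}\varsigma^{s-1})\le C\lambda^{-1+(1-b)s},\qquad\|W\|^2\le C\lambda^{s-2}.
\]
Bernstein's inequality and $\ell/k\le\lambda$ give, w.h.p.,
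\[
\|\hA_\lambda^{-a}(\hA-\cA)y\|^2\le2\lambda^{1-2a}\|\cA_\lambda^{-1/2}(\hA-\cA)y\|^2\le C\frac\ell k\,\lambda^{-2a+(1-b)s}.
\]
The right side is nondecreasing in $a$, so the term $a=p$ dominates.
\end{proof}

\begin{lemma}\label{l:sup}
W.h.p., $\Omega\le C\sqrt{\ell/n}$.
\end{lemma}

\begin{proof}
Condition on the points $x_j$. Testing the gradient and the Hessian of $f$ against unit vectors shows that $\Omega$ is at most a constant times
\[
\frac1m\sum_j\sum_{l=0}^2\ \sup_{\|B\|\le2,\ \|e\|\le1}\Big|\frac1n\sum_i\eps_{ij}\,\sigma^{(l)}(\ip B{z_{ij}})\ip e{z_{ij}}^l\Big|.
\]
For fixed $j$ the summands are independent and centered. Each is a bounded $C$-Lipschitz function of $(\ip B{z_{ij}},\ip e{z_{ij}})\in[-2,2]\times[-1,1]$. The contraction inequality of \citet{maurer} states that, for $L$-Lipschitz functions $h_i$ on $\R^2$ and independent random signs,
\[
\E\sup_y\sum_i\epsilon_ih_i(y_i)\le\sqrt2L\,\E\sup_y\sum_i(\epsilon_{i1}y_{i1}+\epsilon_{i2}y_{i2}).
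\]
Symmetrize, subtract the values at $(B,e)=0$, and apply this inequality. Since $\E\|\sum_i\epsilon_iz_{ij}\|\le\sqrt n$, we obtain $\E\Omega\le C/\sqrt n$. Replacing one pair $(u_i,v_i)$ changes $\Omega$ by at most $C/n$, so the bounded differences inequality completes the proof.
\end{proof}

\end{document}
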